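# Causal Influence Without Causal Representations: Sharp Bounds for Arbitrary Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning (CRL) measures the influence between latent variables by first identifying the variables. Guarantees for that step typically require scalar latents, a smooth invertible mixing, and interventions on every latent. We ask what single-node perfect interventions reveal about causal influence when the variables cannot be identified. We allow any number of latents, of any type and dimension, of which only some are intervened upon. The mixing need only preserve the likelihood ratios between environments.

We determine exactly which values the mutual informations between the intervention targets and their parents can jointly take. The answer is a union of boxes with closed-form corners. With one intervention per target, the lower corners are attained by scalar variables with monotone likelihood ratios. This known identifying assumption therefore amounts to choosing the model with the least causal influence. A second inequality bounds the influence along individual edges from below. For generic interventions, it detects every direct effect among the targets from one intervention per target.

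## 1 Introduction

Von Kügelgen (2024, Chapter 5) shows that interventional data can identify a nonparametric latent causal model up to element-wise reparametrisation. He then asks how such a model can be used, given that its scales are arbitrary. His answer is that the *causal influences* of Janzing et al. (2013) are the same for all equivalent solutions.

This guarantee inherits the assumptions of the identifiability theorems. Every latent is a scalar, every latent is intervened upon, and the likelihood ratios of the interventions are monotone. These assumptions are hard to verify for variables that nobody observes.

**Motivating Example.** Suppose that we perturb a few pathways of a cell, one at a time, and record images. The state of a pathway may be a vector, and most pathways are never perturbed. We cannot expect to recover these states. We would still like to know which perturbed pathways act on which, and how strongly each is controlled by the rest of the cell.

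**Problem Setting.** *What do interventional data say about causal influence when the representation is not identifiable?* In particular, can the influence reported by a scalar model be trusted if the true variables are not scalars?

**Contributions.**

- We compute the exact identified set of the total influences on the targets, for any numbers of targets and of interventions per target (Theorem 1). We also characterise which sets of causal orders can fit the same data (Proposition 3).
- We bound the influence along each edge from below (Theorem 4). For generic interventions, this identifies the direct effects among the targets, with no assumptions on dimension or smoothness (Theorem 5).
- We show that influence in excess of the lower bound controls how badly a variable is entangled (Theorem 6). Minimising influence therefore recovers a generic monotone scalar model among all competing models (Corollary 7).
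- We show that the lower bound is stable under slightly imperfect interventions, and that neither of our two main assumptions can be removed (Propositions 8 and 9).

## 2 Related Work

The closest work is that of von Kügelgen et al. (2023), presented in Chapter 5 of von Kügelgen (2024). For scalar latents and a diffeomorphic mixing, it proves identifiability from two paired interventions per node. For two latents, it shows that one intervention per node suffices under the following conditions, whose labels we keep:

- (A1) the densities are positive and continuously differentiable;
- (A2) there is an observational environment and one perfect intervention per node;
- (A3) the ratio of each intervened mechanism to the original one has a non-vanishing derivative in its own variable;
- (A4) the intervention on the cause changes the distribution of this ratio for the effect ("genericity").

Varıcı et al. (2024) remove the pairing. Other results use linear Gaussian latents (Buchholz et al., 2023), invariance conditions (Yao et al., 2025), general environments (Ng et al., 2026), or few environments in linear models (Lee et al., 2026). All of them aim to recover the variables.

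Some works target latent structure directly. Jiang and Aragam (2023) learn latent graphs under restrictions on which observed coordinates depend on which latents. Xu et al. (2024) test for interactions between perturbations using density ratios and double perturbations. Partial identification (Manski, 2003; Jung and Kang, 2026) bounds effects between *observed* variables. We know of no earlier sharp bounds on the influence between unidentified latents.

Several of our tools are known. The inequality in Lemma A.1(i) is a form of the extremality of comonotone sums (Meilijson and Nádas, 1979), and appears in the study of privacy-preserving signals by Strack and Yang (2024). The averaged quantile function in it is the slope of the covariate-adjusted ROC curve of Janes and Pepe (2009). Our extremal models adapt the Darmois construction (Hyvärinen and Pajunen, 1999). Obtaining joint interventions as products of density ratios is studied by Bravo-Hermsdorff et al. (2023).

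## 3 Problem Setting

### 3.1 Data Generating Process

All variables take values in arbitrary standard Borel spaces. The latents $V_1,\dots,V_N$ follow a DAG $G$, with mechanisms given by Markov kernels $P_k(\cdot\mid v_{\mathrm{pa}(k)})$. The number $N$, the state spaces and the graph are unknown. The observational distribution is $P^0$.

The first $n\le N$ latents are the *targets*. They are numbered by the experiments that act on them, so their causal order is unknown.

**Assumption 1 (Perfect interventions with overlap).** For each target $j\in[n]$ there is a known, finite, non-empty group $\mathcal E_j$ of environments. In $e\in\mathcal E_j$, the mechanism of $V_j$ is replaced by a distribution $\tilde P_e$ that has the same null sets as every $P_j(\cdot\mid v_{\mathrm{pa}(j)})$.

**Assumption 2 (Lossless mixing).** The observation $X$ is drawn from $V$ through a kernel shared by all environments. Each ratio $(dP^e_V/dP^0_V)(V)$ is almost surely (a.s.) a function of $X$.

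Assumption 2 holds whenever $X=f(V)$ for an injective measurable $f$.

Fix one environment in each $\mathcal E_j$. Write $P^j$ for its distribution, $\mathbb E^j$ for its expectation, and $\tilde P_j$ for its intervention. Define

$$
L_j=\frac{dP^0}{dP^j}=\frac{dP_j(\cdot\mid V_{\mathrm{pa}(j)})}{d\tilde P_j}(V_j),\qquad
S_j=\Big(\frac{dP^e}{dP^j}\Big)_{e\in\mathcal E_j}=\Big(\frac{d\tilde P_e}{d\tilde P_j}(V_j)\Big)_{e\in\mathcal E_j}.
\tag{1}
$$

Put $T_j=(S_j,L_j)$ and $T_A=(T_i)_{i\in A}$. By Assumption 2, these are also the likelihood ratios of the *observed* distributions. With one intervention per target, $S_j$ is constant and can be ignored.

Let $\Phi(x)=x\log x$. We assume throughout that

$$D_j:=D_{\mathrm{KL}}(P^0_X\,\|\,P^j_X)=\mathbb E^j\Phi(L_j)<\infty .$$

### 3.2 Learning Target: The Identified Set

**Definition 1 (Causal influence).** The *influence* $\mathfrak C_{i\to j}$ of an edge is the KL divergence from $P^0_V$ to the distribution in which mechanism $j$ receives an independent copy of $V_i$ in place of $V_i$ (Janzing et al., 2013). It is zero if there is no such edge. The *total influence* on $V_j$ is the mutual information

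$$I_j=I(V_j;V_{\mathrm{pa}(j)})\quad\text{under }P^0 .$$

Thus $I_j$ is the influence of the parents regarded as one variable. If $i$ is the only parent, then $I_j=\mathfrak C_{i\to j}$.

A model is *compatible* if it satisfies Assumptions 1 and 2 and reproduces the observed distributions in all environments. The *identified set* $\mathcal I\subseteq\mathbb R^n$ is the set of vectors $(I_1,\dots,I_n)$ of compatible models.

### 3.3 Observable Quantities

**Definition 2 (Admissible order).** For $A\subseteq[n]\setminus\{j\}$, write $A\prec j$ if, under $P^j$, the vector $T_A$ is independent of $S_j$ and has the same distribution as under $P^0$. An order $\sigma$ of $[n]$ is *admissible* if $A_j^\sigma\prec j$ for every $j$, where $A_j^\sigma$ is the set of predecessors of $j$.

For $A\prec j$, let $u\mapsto\ell(u\mid s,t)$ be the quantile function of $L_j$ under $P^j$, given $S_j=s$ and $T_A=t$. Average these quantile functions over $t$:

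$$\bar\ell(u\mid s)=\mathbb E^j\,\ell(u\mid s,T_A).$$

Our bounds are

$$
\underline I_j(A)=D_j-\mathbb E^j\!\int_0^1\Phi\big(\bar\ell(u\mid S_j)\big)\,du,
\qquad
\overline I_j=D_j-\mathbb E^j\,\Phi\big(\mathbb E^j[L_j\mid S_j]\big).
\tag{2}
$$

With one intervention on target $j$, the upper bound is simply $D_j$.

## 4 Identifiability Theory

### 4.1 Sharp Bounds on Total Influence

**Theorem 1 (The identified set).** *For any mutually absolutely continuous observed distributions with finite $D_j$,*

$$
\mathcal I=\bigcup_{\sigma\text{ admissible}}\ \prod_{j=1}^n\big[\underline I_j(A^\sigma_j),\ \overline I_j\big].
\tag{3}
$$

*More precisely:*

1. *In a compatible model, let $A\subseteq[n]\setminus\{j\}$ contain no descendant of $j$. Then $A\prec j$ and $\underline I_j(A)\le I_j\le\overline I_j$.*
2. *Every point in the box of an admissible $\sigma$ is attained by a compatible model whose targets have causal order $\sigma$.*

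*If only models with $N=n$ are allowed, (3) holds with the interval of the first target in $\sigma$ replaced by $\{0\}$.*

*Proof sketch (full proof in §A.2).* The total influence equals $D_j$ minus the divergence between the two environments that is visible in $V_j$ alone. Under a perfect intervention, any test based on $V_j$ has the same level for every value of $T_A$. The Neyman–Pearson lemma limits the power of such tests, which gives the lower bound. That bound is attained by taking $V_j$ to be $S_j$ together with the conditional rank of $L_j$. Shifting this rank by an upstream variable sweeps out the rest of the interval. ∎

**Proposition 2 (Properties of the bounds).** *Let $A\prec j$.*

1. *If $A'\subseteq A$, then $A'\prec j$ and $\underline I_j(A')\le\underline I_j(A)$.*
2. *We have $\underline I_j(A)\ge0$, with equality if and only if $L_j$ and $T_A$ are independent given $S_j$ under $P^j$.*
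3. *We have $\underline I_j(A)=\overline I_j$ if and only if $L_j$ is a.s. a function of $(S_j,T_A)$.*

**Example 1 (Vector-valued effect).** Let $V_1\sim\mathcal N(0,1)$ and $V_2\mid V_1\sim\mathcal N(m(V_1),\mathrm{Id}_d)$, with $\mathbb E^0\|m(V_1)\|^2<\infty$. The interventions are $\mathcal N(1,1)$ and $\mathcal N(0,\mathrm{Id}_d)$.

Then $L_1$ determines $V_1$. Under $P^2$, given $V_1$, we have $\log L_2\sim\mathcal N(-\|m\|^2/2,\|m\|^2)$. The ratios therefore reveal the length of $m$ but not its direction, in line with the rotation ambiguity noted by Brehmer et al. (2022). For the order $(1,2)$, the sharp interval is

$$
I\big(V_1;\ \|m(V_1)\|+\xi\big)\ \le\ \mathfrak C_{1\to2}\ \le\ \tfrac12\,\mathbb E^0\|m(V_1)\|^2,
$$

where $\xi$ is an independent standard Gaussian. The lower end is the influence when all the vectors $m(v_1)$ point the same way.

**Remark (Injective mixing).** Sharpness does not rest on non-invertible models. By Assumption 2, the law of $V$ given $X$ is shared by all environments. So we may write $V=g(X,\zeta)$ with independent uniform noise $\zeta$. The law of $(X,\zeta)$ given $V$ is also shared, so $(X,\zeta)$ can be added as an untargeted sink. Hence, once a pure noise coordinate is appended to the data, every point of (3) is attained by a model whose observation determines all latents a.s.

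The union in (3) can have a richer structure than any single graph describes.

**Proposition 3 (Possible sets of orders).** *A non-empty set $\mathcal O$ of orders of $[n]$ is the set of admissible orders of some data if and only if it has the following form. For some family $\mathcal F$ of pairs $(B,j)$ with $\varnothing\ne B\subseteq[n]\setminus\{j\}$,*

$$\mathcal O=\{\sigma:\ B\not\subseteq A_j^\sigma\ \text{ for all }(B,j)\in\mathcal F\}.$$

Read backwards, such sets of orders are known as antimatroids (Korte et al., 1991). For instance, data can establish that target 3 precedes target 1 *or* target 2 without establishing either statement.

### 4.2 Influence Along Individual Edges

From now on the data come from some compatible model. By the causal Markov factorisation,

$$dP^*=(L_1\cdots L_n)^{-1}\,dP^0$$

is the distribution under simultaneous interventions on all targets. Likewise, $L_i\,dP^*$ is the distribution under interventions on all targets except $i$. Neither experiment is performed, but the data determine the law of $X$ in both.

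**Definition 3 (Witnessed pair).** A pair $(i,j)$ of distinct targets is *witnessed* if $L_j$ has different distributions under $dP^*$ and $L_i\,dP^*$.

For $n=2$, reweighting both measures by $L_2$ turns them into $P^1$ and $P^0$. So the pair $(1,2)$ is witnessed exactly when (A4) holds.

Let $B_i$ consist of $i$ and all nodes reached from $i$ by a directed path whose nodes after $i$ are untargeted. Put $C_{ij}=\mathrm{pa}(j)\cap B_i$. The *target graph* $G^\circ$ on $[n]$ has an edge $i\to j$ when $C_{ij}\ne\varnothing$. We measure the strength of this edge by

$$J_{ij}=I\big(V_j;V_{C_{ij}}\mid V_{\mathrm{pa}(j)\setminus C_{ij}}\big)\quad\text{under }P^0 .$$

If $N=n$, then $G^\circ=G$ and $J_{ij}\le\mathfrak C_{i\to j}$. Indeed, $J_{ij}$ is the smallest divergence obtainable by replacing mechanism $j$ with one that ignores $V_i$.

**Theorem 4 (Witnesses bound edge influence).** *Let $\Gamma_{ij}=(L_i-1)\prod_{k\in[n]\setminus\{j\}}L_k^{-1}$. For a 1-Lipschitz function $\varphi$ with $|\varphi|\le1$, put*

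$$w=\mathbb E^j\big[\Gamma_{ij}\,\varphi(\sqrt{L_j})\big].$$

*If $w\ne0$, then every compatible model satisfies*

$$J_{ij}\ \ge\ \frac{w^2}{\mathbb E^j[\Gamma_{ij}^2]}.\tag{4}$$

*Such a $\varphi$ exists if and only if $(i,j)$ is witnessed. In that case $J_{ij}$ is bounded away from zero over all compatible models, even if the denominator is infinite. In particular, $i\to j$ is an edge of each of their target graphs.*

*Proof sketch (full proof in §A.4).* Consider the best approximation of mechanism $j$ that ignores $V_{C_{ij}}$. Its likelihood ratio has the same law under both measures in Definition 3. So $w$ is controlled by the Hellinger distance between the mechanism and this approximation. ∎

A witness thus never reports a false edge. We next show that real edges are witnessed, and that only the *interventions* need to be generic for this.

Say that $i$ *acts directly* on $j$ if, when all targets other than $j$ are set to fixed values, the distribution of $V_j$ depends on the value given to $V_i$. Null sets of values under $\bigotimes_{k\ne j}\tilde P_k$ are ignored. For $N=n$, this just means $\mathfrak C_{i\to j}>0$.

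**Theorem 5 (Generic identifiability of the graph).** *Fix any model with an injective mixing and one intervention per target. Vary the interventions as $d\tilde P_k^\theta\propto e^{\theta_k}d\tilde P_k$, with $\theta\in\prod_{k\le n}L^\infty(\tilde P_k)$. For an open dense set of $\theta$, the pair $(i,j)$ is witnessed whenever $i$ acts directly on $j$. For such $\theta$:*

1. *If $N=n$, the witnessed pairs are exactly the edges with $\mathfrak C_{i\to j}>0$.*
2. *If $i$ acts directly on $j$ for each edge $i\to j$ of $G^\circ$, the witnessed pairs are exactly the edges of $G^\circ$. The admissible orders are then its topological orders. The possible values of $I_j$ form the interval $[\underline I_j(\mathrm{an}(j)),\overline I_j]$, where $\mathrm{an}(j)$ denotes the strict ancestors of $j$ in $G^\circ$.*

*Proof sketch (full proof in §A.5).* Use $L_j^s$ with $0<s<1$ as a test function. The difference of its two expectations is analytic along every line in $\theta$. If it vanished identically for all $s$, the interventional distribution of $V_j$ could not depend on $V_i$. ∎

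### 4.3 The Principle of Least Causal Influence

Which models attain the lower bound? Suppose that under $P^j$ the conditional law of $L_j$ given $(S_j,T_A)$ has no atoms. Let $U_{j,A}$ be its distribution function evaluated at $L_j$. This *conditional rank* is a function of $X$ determined by the observed distributions.

**Theorem 6 (Excess influence controls entanglement).** *In a compatible model, let $A\subseteq[n]\setminus\{j\}$ contain no descendant of $j$, and assume that the above conditional law has no atoms.*

1. *We have $I_j=\underline I_j(A)$ if and only if $U_{j,A}$ is a.s. a function of $V_j$.*
2. *Suppose that $L_j\le b$, and that $u\mapsto\ell(u\mid s,t)-\gamma u$ is non-decreasing for some $\gamma>0$ and all $s,t$. Then*

$$\mathbb E^j\,\mathrm{Var}^j(U_{j,A}\mid V_j)\ \le\ \frac{2b}{\gamma^2}\,\big(I_j-\underline I_j(A)\big).$$

**Corollary 7 (Identifiability by least influence).** *Let $\mathcal M$ be a compatible model with $N=n$ scalar variables that satisfies (A1)–(A3), and all of whose edges are witnessed. Let $\mathcal M'$ be any compatible model. Then*

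$$I_j'\ge I_j\qquad\text{for every }j\in[n],$$

*with equality if and only if $V_j$ is a.s. a function of $V_j'$. If $\mathcal M'$ has no untargeted variables and equality holds for all $j$, then also $\mathfrak C'_{i\to j}=\mathfrak C_{i\to j}$ for all $i,j$.*

Here $V_j$ is a function of the likelihood ratios (§A.6), so it is defined in $\mathcal M'$ as well.

**Intuition.** The corollary can be read in two directions. If $\mathcal M$ is the truth, then minimising $\sum_jI_j'$ yields a representation whose $j$-th variable determines $V_j$. The candidates need no constraint on dimension, smoothness or monotonicity. If instead $\mathcal M$ is a fitted model and $\mathcal M'$ is the truth, then the fitted total influences can only be too small.

### 4.4 The Role of the Assumptions

In this subsection there is one intervention per target. An *imperfect* intervention replaces mechanism $j$ by another kernel with the same parents and the same null sets. Its *residual influence* $\delta_j$ is $I(V_j;V_{\mathrm{pa}(j)})$ under $P^j$.

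**Proposition 8 (Stability).** *Allow imperfect interventions, and suppose that $1/b\le L_j\le b$. If $A\subseteq[n]\setminus\{j\}$ contains no descendant of $j$, then*

$$I_j\ \ge\ \underline I_j(A)-b\,(1+2\log b)\sqrt{\delta_j/2}.$$

**Proposition 9 (Both assumptions are needed).** *The data are reproduced by a model with $I_1=\dots=I_n=0$ in each of the following cases:*

1. *arbitrary imperfect interventions are allowed;*
2. *Assumption 2 is dropped, and all $L_j$ are bounded away from $0$ and $\infty$.*

The first case is the spurious ICA solution described by von Kügelgen (2024, §5.3).

## 5 Discussion

**On the Genericity Condition.** In a correctly specified bivariate model, (A4) fails only through fine-tuning. With untargeted variables, it can fail for a structural reason.

Let $H$ be bounded and untargeted, with $|H|$ non-constant. Given $H$, let $V_1$ and $V_2$ be independent $\mathcal N(H,1)$, and let both interventions be $\mathcal N(0,1)$. Both orders are admissible, and by Theorem 4 neither pair is witnessed. However, under $P^2$,

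$$\mathrm{Cov}(\log L_1,\log L_2)=-\mathrm{Var}(H^2)/4\ne0 .$$

So $\underline I_2(\{1\})>0$, and by symmetry $\underline I_1(\{2\})>0$. Two scalar models therefore fit exactly, with edges in opposite directions, and neither edge is real. Their total influences remain valid lower bounds, but they are attributed to the wrong parent. A failure of (A4) can thus signal a common cause, and it can be detected from the observed distributions.

**What Is Not Sharp.** Theorem 1 is exact for total influences, and hence for the edge influence in a two-variable model. We do not claim that (4) is sharp, and the exact identified set of all edge influences in larger graphs remains open. Also, (3) ranges over all compatible models. If a sparse graph is imposed, Theorem 1(1) with $A$ equal to all targeted non-descendants gives a bound that is at least as strong, but we have not shown it to be sharp.

**Practicality.** Every quantity above is a functional of likelihood ratios, which are the odds of ideal classifiers between environments. No decoder or latent dimension has to be chosen. Our results concern population distributions, however. Estimating conditional quantiles and products of many ratios may require a lot of data.

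## 6 Summary

Causal conclusions about latent variables do not require identifying them. For arbitrary latents, single-node perfect interventions confine the total influences to an explicit union of boxes, every point of which is attained. Generic interventions also reveal the direct effects among their targets. The two conditions behind bivariate identifiability gain an interpretation in the process: (A3) selects the model of least influence, and (A4) certifies that an edge is real.

## References

- Bravo-Hermsdorff, G., Watson, D., Yu, J., Zeitler, J., Silva, R. (2023). Intervention generalization: a view from factor graph models. *NeurIPS*.
- Brehmer, J., de Haan, P., Lippe, P., Cohen, T. (2022). Weakly supervised causal representation learning. *NeurIPS*.
- Buchholz, S., Rajendran, G., Rosenfeld, E., Aragam, B., Schölkopf, B., Ravikumar, P. (2023). Learning linear causal representations from interventions under general nonlinear mixing. *NeurIPS*.
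- Hyvärinen, A., Pajunen, P. (1999). Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*.
- Janes, H., Pepe, M. S. (2009). Adjusting for covariate effects on classification accuracy using the covariate-adjusted receiver operating characteristic curve. *Biometrika*.
- Janzing, D., Balduzzi, D., Grosse-Wentrup, M., Schölkopf, B. (2013). Quantifying causal influences. *Annals of Statistics*.
- Jiang, Y., Aragam, B. (2023). Learning nonparametric latent causal graphs with unknown interventions. *NeurIPS*.
- Jung, Y., Kang, B. (2026). Information-theoretic causal bounds under unmeasured confounding. arXiv:2601.17160.
- Korte, B., Lovász, L., Schrader, R. (1991). *Greedoids*. Springer.
- Lee, I., Jin, T., Aragam, B. (2026). Beyond identifiability: learning causal representations with few environments and finite samples. arXiv:2603.25796.
- Manski, C. F. (2003). *Partial Identification of Probability Distributions*. Springer.
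- Meilijson, I., Nádas, A. (1979). Convex majorization with an application to the length of critical paths. *Journal of Applied Probability*.
- Ng, I., Xie, S., Dong, X., Spirtes, P., Zhang, K. (2026). Causal representation learning from general environments under nonparametric mixing. arXiv:2604.23800.
- Strack, P., Yang, K. H. (2024). Privacy-preserving signals. *Econometrica*.
- Varıcı, B., Acartürk, E., Shanmugam, K., Tajer, A. (2024). General identifiability and achievability for causal representation learning. *AISTATS*.
- von Kügelgen, J. (2024). *Identifiable Causal Representation Learning: Unsupervised, Multi-View, and Multi-Environment*. PhD thesis, University of Cambridge. arXiv:2406.13371.
- von Kügelgen, J., Besserve, M., Liang, W., Gresele, L., Kekić, A., Bareinboim, E., Blei, D. M., Schölkopf, B. (2023). Nonparametric identifiability of causal representations from unknown interventions. *NeurIPS*.
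- Xu, Z., et al. (2024). Automated discovery of pairwise interactions from unstructured data. arXiv preprint.
- Yao, D., Rancati, D., Cadei, R., Fumero, M., Locatello, F. (2025). Unifying causal representation learning with the invariance principle. *ICLR*.

## Appendix A: Proofs

### A.1 Auxiliary Lemma

We use the Neyman–Pearson lemma in the following conditional form. Let $L\ge0$ be integrable, with quantile function $\ell(\cdot\mid t)$ given $T=t$. If an event $B$ has $P(B\mid T)=1-a(T)$, then

$$\mathbb E[L\,1_B\mid T]\le\int_{a(T)}^1\ell(u\mid T)\,du.\tag{5}$$

Suppose that the conditional law of $L$ has no atoms. Then the conditional rank $U$ is uniform and independent of $T$, and $L=\ell(U\mid T)$ a.s. Moreover, $\ell(\cdot\mid t)$ is strictly increasing, and equality in (5) forces $B=\{U>a(T)\}$ a.s.

**Lemma A.1.** *Let $T$ and $V$ be independent, and let $L\ge0$ with $\mathbb E\Phi(L)<\infty$. Put $M=\mathbb E[L\mid V]$, $\bar\ell=\mathbb E\,\ell(\cdot\mid T)$, and*

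$$\Delta(c)=\int_0^1(\bar\ell-c)_+\,du-\mathbb E(M-c)_+,\qquad g=\int_0^1\Phi(\bar\ell)\,du-\mathbb E\Phi(M).$$

*(i) We have $\Delta\ge0$ and $g\ge0$.*

*(ii) If the conditional law of $L$ has no atoms, then $g=0$ if and only if $\mathbb E\,\mathrm{Var}(U\mid V)=0$.*

*(iii) If $L\le b$ and $\ell(u\mid t)-\gamma u$ is non-decreasing in $u$ for some $\gamma>0$, then $g\ge\frac{\gamma^2}{2b}\,\mathbb E\,\mathrm{Var}(U\mid V)$.*

*Proof.* By Jensen's inequality, both terms in $g$ are finite. The functions $\bar\ell$ and $M$ have the same mean, and

$$\Phi(x)=x-1+\int_0^1(c-x)_+\frac{dc}c+\int_1^\infty(x-c)_+\frac{dc}c .$$

Therefore

$$g=\int_0^\infty\Delta(c)\,\frac{dc}{c}.\tag{6}$$

This identity does not use the independence of $T$ and $V$.

(i) Let $B=\{M>c\}$ and $a=P(M\le c)$. Since $B$ is independent of $T$, (5) gives

$$
\mathbb E(M-c)_+=\mathbb E[(L-c)1_B]\le\int_a^1(\bar\ell-c)\,du\le\int_0^1(\bar\ell-c)_+\,du .
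\tag{7}
$$

So $\Delta\ge0$, and $g\ge0$ by (6).

(ii) If $U$ is a function of $V$, independence gives $M=\bar\ell(U)$, so $g=0$.

Conversely, let $g=0$. Since $\Delta$ is continuous, it vanishes on $(0,\infty)$. Hence $M$ has the law of $\bar\ell(U)$. This law has no atoms because $\bar\ell$ is strictly increasing, so $a=P(M\le c)$ takes every value in $(0,1)$ as $c$ varies. Equality in (7) gives $\{U>a\}=\{M>c\}$ a.s. Thus $U$ is a.s. a function of $V$.

(iii) Here $\Delta(c)=0$ for $c\ge b$. By (6),

$$g\ge\frac1b\int_0^\infty\Delta(c)\,dc=\frac1{2b}\Big(\int_0^1\bar\ell^{\,2}du-\mathbb EM^2\Big).\tag{8}$$

Put $K=\mathbb E[L-\gamma U\mid V]$, $W=\mathbb E[U\mid V]$ and $k(u)=\bar\ell(u)-\gamma u$, so that $M=\gamma W+K$.

The variable $L-\gamma U$ is non-negative and has conditional quantile function $\ell(u\mid t)-\gamma u$. Part (i) therefore gives $\mathbb E(K-c)_+\le\int_0^1(k-c)_+\,du$ for all $c$. Integrating over $c>0$ yields

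$$\mathbb EK^2\le\int_0^1k^2\,du.$$

Taking instead $c=k(a)$ yields

$$\mathbb E[K\,1_{U>a}]\le\mathbb E(K-c)_++c(1-a)\le\int_a^1k\,du .$$

Integrating this over $a$ gives $\mathbb E[WK]=\mathbb E[UK]\le\int_0^1u\,k(u)\,du$. Expanding the squares of $\bar\ell=\gamma u+k$ and $M=\gamma W+K$, we obtain

$$\int_0^1\bar\ell^{\,2}du-\mathbb EM^2\ \ge\ \gamma^2(\mathbb EU^2-\mathbb EW^2)=\gamma^2\,\mathbb E\,\mathrm{Var}(U\mid V).$$

Together with (8), this proves the claim. ∎

### A.2 Proof of Theorem 1

**Step 1: The bounds.** Let $M_j=\mathbb E^j[L_j\mid V_j]$. This is the density of the observational law of $V_j$ with respect to $\tilde P_j$. By (1), $I_j=\mathbb E^0\log(L_j/M_j)$, so

$$I_j=D_j-\mathbb E^j\Phi(M_j).\tag{9}$$

Since $S_j$ is a function of $V_j$, Jensen's inequality gives $I_j\le\overline I_j$.

Let $A$ contain no descendant of $j$. By (1), $T_A$ is a function of the non-descendants of $j$. Under $P^j$, these have their observational law and are independent of $V_j$. Hence $A\prec j$.

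Given $S_j=s$, the variables $T_A$ and $V_j$ remain independent under $P^j$, and the law of $T_A$ is unchanged. So Lemma A.1 applies to $(L_j,T_A,V_j)$ under this conditional distribution. Writing $g(s)$ for the resulting gap, (2) and (9) give

$$I_j-\underline I_j(A)=\mathbb E^j g(S_j)\ge0.\tag{10}$$

This proves part 1. Restricting a topological order of $G$ to the targets gives the inclusion "$\subseteq$" in (3).

**Step 2: Attaining the lower corner.** Relabel the targets so that $\sigma=(1,\dots,n)$. Let $\ell_j$ and $\bar\ell_j$ be the functions of §3.3 for $A=\{1,\dots,j-1\}$, chosen with $0<\ell_j<\infty$.

By admissibility, $S_j$ is independent of $T_{<j}$ under $P^j$, and $T_{<j}$ has the same law under $P^j$ and $P^0$. Hence, for almost every $t$,

$$\int\!\!\int_0^1\ell_j(u\mid s,t)\,du\,P^j_{S_j}(ds)=\mathbb E^j[L_j\mid T_{<j}=t]=1.\tag{11}$$

On the exceptional null set of $t$, redefine $\ell_j$ to be $1$.

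We build a model $Q$ whose variables $Z_j$ take values $z_j=(s_j,u_j)$. Define recursively

$$t_j(z)=\big(s_j,\ \ell_j(u_j\mid s_j,t_{<j}(z))\big).$$

The model has three ingredients.

- The reference intervention is $\tilde Q_j=P^j_{S_j}\otimes\mathrm{Unif}(0,1)$. Intervention $e\in\mathcal E_j$ has density $(s_j)_e$ with respect to $\tilde Q_j$.
- The mechanism of $Z_j$ given $Z_{<j}$ has density $\ell_j(u_j\mid s_j,t_{<j})$ with respect to $\tilde Q_j$. By (11), this is a Markov kernel.
- The observation is drawn from $P^0(X\in\cdot\mid T_{[n]}=t(Z))$.

All the densities are positive, so Assumption 1 holds.

We claim that $t_{\le j}(Z)$ under $Q^0$ has the law of $T_{\le j}$ under $P^0$. Suppose that this holds for $j-1$. If $Z_j$ is drawn independently from $\tilde Q_j$, then admissibility and the quantile transform show that $t_{\le j}(Z)$ has the law of $T_{\le j}$ under $P^j$. Now reweight both laws by the last coordinate of $t_j$. This turns $\tilde Q_j$ into the mechanism of $Z_j$, and $P^j$ into $P^0$. The claim follows by induction.

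Under $Q^0$ we therefore have $X\sim P^0_X$ and $T_{[n]}(X)=t(Z)$ a.s. For $e\in\mathcal E_j$,

$$\frac{dQ^e}{dQ^0}=\frac{(s_j)_e}{\ell_j(u_j\mid s_j,t_{<j})}=\frac{dP^e_X}{dP^0_X}(X)\quad\text{a.s.}$$

So the mixing is lossless, and $X\sim P^e_X$ under $Q^e$. The model is compatible. The observational density of $Z_j$ with respect to $\tilde Q_j$ is $\bar\ell_j$. By (9), $I_j=\underline I_j(A^\sigma_j)$ for all $j$ simultaneously.

**Step 3: Attaining the rest of the box.** Add an untargeted root $H$ with independent coordinates. Let $H_j$ be uniform on $(0,1)$ with probability $\alpha_j$, and zero otherwise. Replace the variable $Z_j$ by

$$V_j=(s_j,\ u_j+H_j \bmod 1),$$

with parents $H$ and $V_{<j}$. The vector $Z_{\le j}$ is a function of $(H,V_{\le j})$, and the intervention distributions are invariant under these shifts. The interventions are therefore still perfect, and the model is still compatible.

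The observational density of $V_j$ with respect to $\tilde Q_j$ is now

$$(1-\alpha_j)\,\bar\ell_j(u\mid s)+\alpha_j\,\mathbb E^j[L_j\mid S_j=s].$$

By (9), $I_j$ depends only on $\alpha_j$. It is continuous in $\alpha_j$ by dominated convergence, because $\Phi$ is convex and bounded below. It equals $\underline I_j(A_j^\sigma)$ at $\alpha_j=0$ and $\overline I_j$ at $\alpha_j=1$. This proves part 2, and with it (3).

Finally, suppose that $N=n$ is required. The first node of a topological order then has no parents, so its total influence is zero. Conversely, take $\alpha_1=0$ and merge $H$ into $V_1$, giving $H$ the same independent law in every environment. ∎

### A.3 Proofs of Propositions 2 and 3

**Proposition 2.** (1) The relation $A'\prec j$ is immediate from Definition 2. Under $P^j$, realise $L_j$ as $\ell(U\mid S_j,T_A)$, with $U$ uniform and independent of $(S_j,T_A)$. Then $\mathbb E^j[L_j\mid S_j,U]=\bar\ell(U\mid S_j)$. The inequality follows from Lemma A.1(i), applied given $S_j$ with $V=U$ and $T=T_{A'}$.

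(2) We have $D_j=\mathbb E^j\int_0^1\Phi(\ell(u\mid S_j,T_A))\,du$. Apply Jensen's inequality to the average over $T_A$. Since $\Phi$ is strictly convex, equality holds exactly when the conditional quantile function does not depend on $t$, up to null sets.

(3) We have $\int_0^1\bar\ell(u\mid s)\,du=\mathbb E^j[L_j\mid S_j=s]$. By strict convexity, the two bounds agree exactly when $\bar\ell(\cdot\mid s)$ is constant for almost every $s$. An average of non-decreasing functions is constant exactly when almost all of them are. ∎

**Proposition 3.** Given data, let $\mathcal F$ consist of the pairs $(B,j)$ for which $B\prec j$ fails. The relation $\prec$ holds for the empty set and passes to subsets. So the admissible orders have the stated form.

Conversely, let $\mathcal F$ be given and put $\psi(x)=3x^2-1$. On $(-1,1)^n$ define

$$
p^0(x)=2^{-n}\Big(1+\varepsilon\sum_{(B,k)\in\mathcal F}x_k\prod_{i\in B}\psi(x_i)\Big),\qquad
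p^j(x)=\Big(1+\frac{x_j}2\Big)p^0(x),
$$

with $\varepsilon>0$ small enough that $p^0>0$. The functions $1$, $x$ and $\psi$ are orthogonal on $(-1,1)$. Hence $p^0$ integrates to one.

Let $j\notin A$. By the same orthogonality, integrating $p^j-p^0$ over all coordinates outside $A$ leaves a positive multiple of

$$\sum_{B\subseteq A:\ (B,j)\in\mathcal F}\ \prod_{i\in B}\psi(x_i).$$

For $A=\varnothing$ this sum is empty, so $p^j$ is a probability density. The products for distinct $B$ are linearly independent, so the sum vanishes identically exactly when it is empty. Each $L_i$ is an injective function of $x_i$. Thus $A\prec j$ if and only if no $(B,j)\in\mathcal F$ has $B\subseteq A$. ∎

### A.4 Proof of Theorem 4

Since $\Gamma_{ij}\,dP^j=(L_i-1)\,dP^*$, the number $w$ is the difference between the expectations of $\varphi(\sqrt{L_j})$ under the two measures in Definition 3. Bounded Lipschitz functions determine a distribution. So some $\varphi$ has $w\ne0$ if and only if $(i,j)$ is witnessed.

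Fix a compatible model. After interventions on all targets except $i$, the set $B_i$ consists exactly of $i$ and its descendants. A further intervention on $i$ therefore leaves the joint law of the variables outside $B_i$ unchanged. So $\mathbb E^j[\Gamma_{ij}Y]=0$ for every bounded function $Y$ of those variables.

Let $M=\mathbb E^j[L_j\mid V_j,V_{\mathrm{pa}(j)\setminus C_{ij}}]$, which is a function of variables outside $B_i$. It is the density, with respect to $\tilde P_j$, of the observational law of $V_j$ given $V_{\mathrm{pa}(j)\setminus C_{ij}}$. The KL divergence dominates the squared Hellinger distance, so

$$J_{ij}=\mathbb E^j\Big[L_j\log\frac{L_j}{M}\Big]\ge\mathbb E^j\big(\sqrt{L_j}-\sqrt M\big)^2 .$$

Put $R=\varphi(\sqrt{L_j})-\varphi(\sqrt M)$. Then $w=\mathbb E^j[\Gamma_{ij}R]$, $\mathbb E^jR^2\le J_{ij}$ and $|R|\le2$. The Cauchy–Schwarz inequality gives (4).

For every $\tau>0$ we also have

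$$|w|\le\tau\sqrt{J_{ij}}+2\,\mathbb E^j(|\Gamma_{ij}|-\tau)_+ .$$

Since $\mathbb E^j|\Gamma_{ij}|=\mathbb E^*|L_i-1|\le2$, the last term is at most $|w|/2$ for some $\tau$ that depends only on the data and on $\varphi$. Then $J_{ij}\ge w^2/(4\tau^2)$ in every compatible model. Finally, $J_{ij}>0$ requires $C_{ij}\ne\varnothing$. ∎

### A.5 Proof of Theorem 5

Let $L_k$ and $\mathbb E^*$ refer to $\theta=0$, and put $\rho_k=e^{\theta_k(V_k)}/\int e^{\theta_k}d\tilde P_k$. At parameter $\theta$, the ratios are $L_k/\rho_k$, and the fully intervened distribution is $\prod_k\rho_k\,dP^*$.

Fix a pair in which $i$ acts directly on $j$. For $0<s<1$, the difference between the two expectations of $(L_j/\rho_j)^s$ in Definition 3 is

$$w_s(\theta)=\mathbb E^*\Big[(L_i-\rho_i)\,\rho_j^{1-s}\,L_j^s\prod_{k\ne i,j}\rho_k\Big].$$

The $\rho_k$ are bounded, $L_j^s\le1+L_j$, and $\mathbb E^*[(1+L_i)(1+L_j)]=4$. Hence $w_s$ is finite, continuous in $\theta$, and real-analytic along every line.

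Suppose that $w_s(\theta)=0$ for all $s$ and $\theta$. Subtracting the same identity with $\theta_i$ set to zero gives

$$\mathbb E^*\Big[(\rho_i-1)\,\rho_j^{1-s}\,L_j^s\prod_{k\ne i,j}\rho_k\Big]=0 .$$

As $\theta$ varies, the functions $\rho_k$ span the bounded functions of $V_k$, and the functions $\rho_j^{1-s}$ span those of $V_j$. The functions $\rho_i-1$ span the bounded functions of $V_i$ with mean zero. Using multilinearity and then letting $s\uparrow1$, we obtain

$$\mathbb E^*\Big[L_j\prod_{k=1}^nh_k(V_k)\Big]=0$$

for all bounded $h_1,\dots,h_n$ with $\mathbb E^*h_i(V_i)=0$.

The targets are independent under $P^*$. It follows that $\mathbb E^*[L_j\mid V_{[n]}]$ is a.s. a function of $V_{[n]\setminus\{i\}}$. However, $\mathbb E^*[L_j\mid V_{[n]}=v]$ is the density at $v_j$, with respect to $\tilde P_j$, of the law of $V_j$ when the other targets are set to $v_{[n]\setminus\{j\}}$. This is because the law of the parents of $j$ does not depend on the value assigned to $V_j$. We have contradicted the assumption that $i$ acts directly on $j$.

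So $w_s(\theta^\dagger)\ne0$ for some $s$ and $\theta^\dagger$. On any line through $\theta^\dagger$, the zeros of $w_s$ are isolated. The open set $\{w_s\ne0\}$ is therefore dense, and $(i,j)$ is witnessed on it. Intersecting over the finitely many pairs proves the main claim.

Theorem 4 gives the reverse inclusions for the witnessed pairs in parts 1 and 2.

In part 2, every topological order of $G^\circ$ is admissible by Theorem 1(1). Conversely, an admissible order is the causal order of a compatible model by Theorem 1(2). By Theorem 4, it respects every witnessed pair.

Finally, $\mathrm{an}(j)\subseteq A_j^\sigma$ for every topological order $\sigma$, with equality for at least one. Proposition 2(1) and (3) give the stated interval. ∎

### A.6 Proofs of Theorem 6 and Corollary 7

**Theorem 6.** Apply Lemma A.1(ii) and (iii) given $S_j=s$, as in Step 1 of §A.2, and integrate over $s$ using (10). Since $S_j$ is a function of $V_j$, the conditional variances integrate to $\mathbb E^j\mathrm{Var}^j(U_{j,A}\mid V_j)$. ∎

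**Corollary 7.** Restrict a topological order of $\mathcal M'$ to the targets. Every edge of $\mathcal M$ is witnessed, so by Theorem 4 this is also a topological order of $\mathcal M$. Let $A$ be the set of predecessors of $j$.

By (A1) and (A3), each $L_k$ is strictly monotone in $v_k$. The direction does not depend on the parents, because the derivative is continuous and never zero. By induction along the order, $T_A$ and $V_A$ determine each other. In the same way, all of $V$ is a function of the ratios.

Under $P^j$, the variable $V_j$ is independent of $V_A$ and has a continuous, strictly increasing distribution function $\tilde F_j$. Hence the conditional law of $L_j$ given $T_A$ has no atoms, and $U_{j,A}$ equals $\tilde F_j(V_j)$ or $1-\tilde F_j(V_j)$.

Theorem 6(1), applied to $\mathcal M$, gives $I_j=\underline I_j(A)$. Theorem 1(1), applied to $\mathcal M'$, gives $I'_j\ge\underline I_j(A)$. Theorem 6(1), applied to $\mathcal M'$, gives the condition for equality.

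For the last claim, note that in any model without untargeted variables,

$$\mathfrak C_{i\to j}=D_j-\mathbb E^0\log\int L_j(v_i,V_{-i})\,P^0_{V_i}(dv_i).\tag{12}$$

Suppose that $V_k=g_k(V_k')$ for all $k$. Then the ratio of mechanism $j$ in $\mathcal M'$ is a.s. equal to $L_j(g_1(V'_1),\dots,g_n(V'_n))$. By Assumption 1, the observational law of $V'$ has the same null sets as the product of its marginals. So this identity may be substituted into (12) for $\mathcal M'$. Since $(g_k(V'_k))_k$ has the law of $V$, the result is $\mathfrak C_{i\to j}$. ∎

### A.7 Proofs of Propositions 8 and 9

**Proposition 8.** We may assume that $\delta_j<\infty$. Let $Y$ collect the non-descendants of $j$. It determines $T_A$ and has the same law under $P^0$ and $P^j$, so $A\prec j$. By the Markov property, $I(V_j;Y)$ equals $I_j$ under $P^0$ and $\delta_j$ under $P^j$.

Let $P^\otimes$ be the product of the laws of $Y$ and $V_j$ under $P^j$. Let $\kappa$ be the density of their joint law under $P^j$ with respect to $P^\otimes$. By Pinsker's inequality, the total variation distance between the two is

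$$\eta=\mathbb E^\otimes(1-\kappa)_+\le\sqrt{\delta_j/2}.$$

Take a version of $L_j$ with values in $[1/b,b]$, and put $M=\mathbb E^j[L_j\mid V_j]$. Using $\kappa\log\kappa\ge\kappa-1$,

$$
I_j=\mathbb E^0\log\frac{L_j\kappa}{M}
=D_j-\mathbb E^j\Phi(M)+\mathbb E^\otimes[L_j\,\kappa\log\kappa]
\ \ge\ D_j-\mathbb E^j\Phi(M)-b\eta .
$$

Next let $B=\{M>c\}$, and write $P^j(B\mid T_A)=1-a(T_A)$ and $P^j(B)=1-a$. For the event $F=\{a(T_A)<a\}$,

$$\mathbb E^j\big(a-a(T_A)\big)_+=P^j(B\cap F)-P^\otimes(B\cap F)\le\eta .$$

So (5) gives $\mathbb E^j[L_j1_B]\le\int_a^1\bar\ell\,du+b\eta$. As in (7), it follows that $\Delta(c)\ge-b\eta$. Moreover, $\Delta$ vanishes outside $[1/b,b]$. By (6),

$$\mathbb E^j\Phi(M)\le\int_0^1\Phi(\bar\ell)\,du+2b\eta\log b .$$

Substituting this into the bound on $I_j$ proves the claim. ∎

**Proposition 9.** (1) Take an admissible order, and let $\ell_j^0(\cdot\mid t)$ be the quantile function of $L_j$ given $T_{<j}=t$ under $P^0$. Let the latents $U_j$ be independent and uniform. Define $t_j=\ell_j^0(U_j\mid t_{<j})$ recursively, and draw $X$ from its law under $P^0$ given $(L_1,\dots,L_n)=t$. This reproduces $P^0_X$.

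Let intervention $j$ give $U_j$ the conditional density $1/\ell_j^0(u\mid t_{<j})$. By admissibility, this density integrates to $\mathbb E^0[1/L_j\mid T_{<j}]=1$ a.s.; on the exceptional null set, use the uniform density. The resulting likelihood ratio is $1/L_j(X)$, so the model also reproduces $P^j_X$. Its latents are independent in the observational environment.

(2) Let the $V_j$ be independent Bernoulli$(\varepsilon)$ variables, with interventions Bernoulli$(1-\varepsilon)$. Put $\hat e(v)=j$ if $v$ is the $j$-th unit vector, and $\hat e(v)=0$ otherwise. For $e,e'\in\{0,\dots,n\}$, let $\Pi_{ee'}$ be the probability that $\hat e(V)=e'$ in environment $e$.

As $\varepsilon\to0$, the stochastic matrix $\Pi$ tends to the identity. The likelihood ratios are bounded, so for small $\varepsilon$ each

$$K_e=\sum_{e'}(\Pi^{-1})_{ee'}P^{e'}_X$$

is a probability measure. Drawing $X$ from $K_{\hat e(V)}$ reproduces every $P^e_X$. ∎
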